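# How Often Does 2U Change Its Answer as the Intervals Widen? Tight Quasi-Polynomial Bounds for Binary Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 2U algorithm computes exact posterior bounds in a binary polytree whose probabilities lie in intervals. This paper studies these bounds when the interval endpoints are affine functions of a level of ignorance $\varepsilon$, as under $\varepsilon$-contamination. For $n$ nodes, a fixed maximum number of parents and positive probabilities, the bounds consist of at most $n^{O(\log n)}$ rational pieces, which can be listed in quasi-polynomial time. This order is attained. There are Bayesian polytrees with two parents per node at most, and no evidence, for which the state of greater lower probability changes $n^{\Omega(\log n)}$ times as the contamination grows. Whether contamination ever reverses this decision can be determined in time $L^{O(\log L)}$ for input length $L$. Under the exponential time hypothesis, time $L^{o(\log L)}$ is impossible.

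## 1 Introduction

An interval Bayesian network requires its builder to state how ignorant he or she is. This amount is seldom known. A common remedy is to start from a precise network, contaminate every conditional distribution by a fraction $\varepsilon$ [5], and examine the conclusions for several values of $\varepsilon$.

For polytrees with binary variables, each such examination is easy. The 2U algorithm of Fagiuoli and Zaffalon [8] obtains the exact posterior interval in linear time, when the number of parents is bounded. Its authors trace this to a controlled growth of the messages: two numbers per arc always suffice. They also observe that greater ignorance gives wider intervals. The two numbers, however, are selected by comparisons whose outcome depends on $\varepsilon$. It is then natural to ask whether the growth is still controlled when the messages are regarded as *functions* of $\varepsilon$. How many different extreme networks does 2U use as the intervals widen, and how often can a decision based on its output change?

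These questions appear not to have been studied. When a single probability of a precise network varies, a posterior is a ratio of two linear functions [4]. Tuning many probabilities at once is NP-complete on polytrees with general variables [12]. De Bock et al. [6] compute the critical amount of perturbation at which a most probable configuration ceases to be the only candidate. That question is monotone in the perturbation and yields to bisection. A comparison of two lower probabilities, as required by the Γ-maximin rule [17], is not monotone. Enumerating the extreme networks gives only an exponential bound on its changes.

The closest results belong to parametric optimization. A shortest path with weights linear in a parameter changes at most $n^{O(\log n)}$ times [10], and this order is attained [3]. For the standard linear parametric problems on graphs of bounded treewidth, the number is polynomial [9]. A polynomial answer might therefore be expected for polytrees.

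This paper shows that the answer is $n^{\Theta(\log n)}$. The upper bound holds for any evidence, provided the number of parents is fixed and the probabilities are positive. The lower bound needs no evidence and at most two parents per node. It uses the plain $\varepsilon$-contamination of a network whose probabilities lie in $[1/4,3/4]$. Under the exponential time hypothesis, the same order is the complexity of deciding whether the decision is ever reversed.

Some of the tools are known. The upper bound uses the balancing of trees [2], which was applied to Pearl's updating in [7]. It also uses the principle that a shallow computation divides its parameter space into few regions [14]. The lower bound iterates triangular waves, as in [16]. The obstacle specific to 2U is that interval propagation is monotone and can read each message only once, so it cannot fold a signal directly. Section 4 overcomes this with a pair of complementary waves.

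Section 2 gives the definitions. Section 3 bounds the number of pieces, and section 4 constructs the networks with many reversals. Section 5 treats the computational complexity, section 6 gives a numerical example, and section 7 discusses the results. The longer proofs are in the appendix.

## 2 Definitions and Notations

The graph is a polytree with $n$ nodes, each with at most $d$ parents. The number $d$ is fixed, and the constants in the $O$-notation may depend on it. All variables are binary. The query variable $X$ is unobserved and has states $x,\bar x$. The evidence is denoted by $e$, and $L$ is the length of the input in bits.

**Definition 1.** An *affine family* assigns to each variable and each configuration of its parents an interval $[a(\varepsilon),b(\varepsilon)]$ for the probability of the first state. The functions $a,b$ are affine with rational coefficients, and $0<a(\varepsilon)\le b(\varepsilon)<1$ for $\varepsilon\in(0,1)$. The *contamination* of a Bayesian network with positive rational probabilities is the affine family that replaces each probability $p$ by
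$$[(1-\varepsilon)p,\ (1-\varepsilon)p+\varepsilon].$$

As in [8], the probabilities are chosen independently in their intervals, and every choice gives a Bayesian network. The minimum and maximum of a posterior over these networks are denoted by $\underline P_\varepsilon$ and $\overline P_\varepsilon$. They are continuous in $\varepsilon$, and they are attained when every probability is at an endpoint of its interval [8, section 4.1].

**Definition 2.** A *selection* chooses the left or the right endpoint of each interval. A *schedule* divides $(0,1)$ into intervals, called *pieces*, and gives two selections for each piece. Throughout the piece, one attains $\underline P_\varepsilon[x|e]$ and the other attains $\overline P_\varepsilon[x|e]$. The *margin* is
$$D(\varepsilon)=\underline P_\varepsilon[x|e]-\underline P_\varepsilon[\bar x|e].$$
The number of *reversals* is the largest $R$ for which $D$ takes strictly alternating signs at some $R+1$ increasing points of $(0,1)$.

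The Γ-maximin rule, with a unit reward for a correct guess, reports $x$ when $D>0$ and $\bar x$ when $D<0$.

Under a fixed selection, $P[x,e]$ and $P[e]$ are polynomials in $\varepsilon$ of degree at most $n$. Since $D=\underline P_\varepsilon[x|e]+\overline P_\varepsilon[x|e]-1$, the margin is a rational function of degree at most $2n$ on each piece. Hence any schedule with $q$ pieces satisfies
$$R=O(nq).\tag{1}$$

## 3 The Number of Pieces

### 3.1 Review of the Message Flow

Pearl's computation [15] of $P[x|e]$ can be arranged on a rooted tree with $O(n)$ nodes, here called the *message tree*. Take the bipartite graph of variables and conditional tables, which is a tree, and root it at $X$. Every node sends a nonnegative vector of $\mathbb R^2$ towards the root.

- An observed variable is a leaf and sends an indicator vector. The part of the network behind it contributes a positive factor, which cancels.
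- An unobserved variable sends the componentwise product of the vectors it receives, or $(1,1)$ if there are none. A long product is split into products of two factors.
- A table multiplies its entries by the vectors it receives, and sums out the corresponding variables. Its output is strictly positive whenever its inputs are nonzero.

Each node has a bounded number of children. The *value* of a vector $(y_1,y_2)$ is $y_1/(y_1+y_2)$. The value at the root is $P[x|e]$.

### 3.2 Fragments and Their Envelopes

A *fragment* is either a full subtree of the message tree, or a full subtree from which one smaller full subtree has been removed. The place of the removed subtree is the *hole*.

Fix $\varepsilon$ and a selection for the tables of a fragment, and feed the vector $(y,1-y)$ into the hole. The output is linear in this vector and is nonzero. Its value is therefore a *Möbius map* of $y$, that is, a ratio of two affine functions whose denominator is positive on $[0,1]$. Such a map is constant or strictly monotone. For a fragment without a hole it is regarded as a constant.

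The pointwise maximum and minimum of these maps over all selections are the *envelopes* of the fragment. There are exponentially many selections, but few of them matter.

**Lemma 3.** *For every fixed $\varepsilon\in(0,1)$, each envelope of a fragment consists of $O(n^4)$ arcs of Möbius maps.*

### 3.3 Construction of a Schedule

Following 2U arc by arc could multiply the number of pieces at each of $n$ steps. Lemma 3 allows entire fragments to be summarized instead, so that only $O(\log n)$ steps are needed.

**Theorem 4.** *Every affine family on a binary polytree with at most $d$ parents per node has, for any query and evidence, a schedule with $n^{O(\log n)}$ pieces. One can be computed in time $n^{O(\log n)}L^{O(1)}$, with its breakpoints represented exactly as algebraic numbers.*

**Corollary 5.** *Under the same hypotheses there are at most $n^{O(\log n)}$ reversals.*

**PROOF.** Apply (1) to the schedule of theorem 4. ∎

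## 4 Design of Networks with Many Reversals

The construction has two steps. A restricted kind of formula is first shown to produce very fast oscillations. Any such formula is then translated into a contaminated polytree.

### 4.1 Formulas

**Definition 6.** A *formula* in the variable $\tau\in[0,1]$ is obtained by the following rules, with rational constants.

1. A polynomial in $\tau$ of degree at most two is a formula.
2. If $\Phi_1,\Phi_2$ are formulas and $a,b>0$, then $a\Phi_1+b\Phi_2$ is a formula.
3. If $\Phi$ is a formula and $0<\mu\le1$, then $\Phi+\mu|\Phi|$ is a formula.

Rule 3 is a unary operation, so its argument is counted once. Apart from this, a subformula needed twice must be written twice. The *length* of a formula is the number of bits in its description.

Rule 2 allows a formula to be shifted by a constant or multiplied by a positive one. A formula cannot in general be negated.

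**Composition with a convex function.** Let $f$ be convex, nondecreasing, nonconstant and piecewise linear. Let its slopes be $0\le a_0<\dots<a_p$ and its breakpoints $w_1<\dots<w_p$. Then $f(\Phi)$ can be written with one copy of $\Phi$ and $O(p+1)$ further operations.

To see this, let $f_i$ be the maximum of the affine pieces numbered $i,\dots,p$. Thus $f_p$ is affine and $f_0=f$. For $i\ge1$ the function $f_i$ is strictly increasing. Choose $\mu\in(0,1]$ with $(1-\mu)/(1+\mu)=a_{i-1}/a_i$. Then
$$f_{i-1}=f(w_i)+\frac{(f_i-f(w_i))+\mu\,|f_i-f(w_i)|}{1+\mu},\tag{2}$$
because the right side leaves $f_i$ unchanged above $w_i$ and reduces its slope to $a_{i-1}$ below $w_i$.

### 4.2 Two Complementary Waves

For a positive integer $T$, define
$$\Delta_T(\tau)=\operatorname{dist}(T\tau,2\mathbb Z),\qquad u_T=-\Delta_T^2,\qquad v_T=-(1-\Delta_T)^2 .$$
The triangular wave $\Delta_T$ sweeps $[0,1]$ exactly $T$ times. Each of $u_T,v_T$ decreases where the other increases, and this replaces the missing negation.

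**Lemma 7.** *Let $T=m_1\cdots m_k$, with integers $2\le m_i\le m$. Then $u_T$ and $v_T$ have formulas with $O(2^km)$ operations and constants of $O(\log m)$ bits. These can be constructed in time polynomial in $2^km$.*

**PROOF.** The functions $u_1=-\tau^2$ and $v_1=-(1-\tau)^2$ are formulas. It suffices to obtain each of $u_{mT},v_{mT}$, for $m\ge2$, from one copy of $u_T$, one copy of $v_T$ and $O(m)$ operations.

Put $t=\Delta_T(\tau)$. Since $T\tau=2j\pm t$ for an integer $j$, it follows that
$$\Delta_{mT}(\tau)=\operatorname{dist}(mt,2\mathbb Z).\tag{3}$$
Hence $u_{mT}$ and $v_{mT}$ both have the form $-m^2\operatorname{dist}(t,B)^2$. Here $B$ is the set of fractions $i/m\in[0,1]$ with $i$ even for $u_{mT}$, and with $i$ odd for $v_{mT}$.

Let $b(t)$ be the point of $B$ nearest to $t$. It is a nondecreasing step function with values in $[0,1]$. Define continuous piecewise linear functions $f,g$ on $[-1,0]$ by $f(0)=g(0)=0$ and
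$$f'(-t^2)=1-b(t),\qquad g'(-(1-t)^2)=b(t),$$
and extend their end pieces linearly.

Both functions are nondecreasing and nonconstant. Both are convex: increasing $-t^2$ decreases $t$, while increasing $-(1-t)^2$ increases $t$. Away from the breakpoints,
$$\frac{d}{dt}\Big[f(-t^2)+g(-(1-t)^2)\Big]=-2t(1-b)+2(1-t)b=2(b-t).$$
This is also the derivative of $-\operatorname{dist}(t,B)^2$. Therefore, for a constant $\gamma$,
$$-\operatorname{dist}(t,B)^2=f(u_T)+g(v_T)+\gamma.\tag{4}$$

The functions $f,g$ have $O(m)$ pieces. Their slopes, breakpoints and values at the breakpoints are multiples of $1/m^3$, and so is $\gamma$. Equations (2) and (4) give the required formulas. ∎

Each step thus multiplies the frequency by $m$, while it only doubles the size and adds $O(m)$ operations.

### 4.3 Propagation Rules

Let the states be $\pm1$, with $x=+1$, and assume that there is no evidence. A table is described by the conditional mean $t$ of the node given its parents. Only tables with $|t|\le1/2$ are used, so all probabilities lie in $[1/4,3/4]$.

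Write $z=1-\varepsilon$. Contamination replaces each conditional mean $t$ by the interval $[zt-\varepsilon,zt+\varepsilon]$.

The mean of a node $U$ ranges over an interval $[c_U-r_U,c_U+r_U]$, with *centre* $c_U$ and *radius* $r_U$. For the query node,
$$D(\varepsilon)=c_X.\tag{5}$$

The parents of a node are independent, and their means vary independently. The interval of the node is thus obtained in three steps: take the range of the multilinear function $t$ over the intervals of the parents, multiply it by $z$, and enlarge it by $\varepsilon$ on both sides. Table 1 lists the four cases needed. In the last two rows, $S$ is a new source node.

**Table 1.** Propagation rules.

| Table of the node | Centre | Radius |
|---|---|---|
| source with mean $\gamma$ | $z\gamma$ | $\varepsilon$ |
| $t=\alpha U+\beta V+\gamma$, with $\alpha,\beta\ge0$ | $z(\alpha c_U+\beta c_V+\gamma)$ | $z(\alpha r_U+\beta r_V)+\varepsilon$ |
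| $t=S(1+U)/4$, with $S$ of mean $\mu/2$ | $z^2\mu(1+c_U+r_U)/8$ | $z\varepsilon(1+c_U+r_U)/4+\varepsilon$ |
| $t=SU/2$, with $S$ of mean $0$ | $0$ | $z\varepsilon(\lvert c_U\rvert+r_U)/2+\varepsilon$ |

The third row is stated for $0\le\mu\le1$ and $\varepsilon\ge1/3$. In that range the interval of $S$ contains $0$. As $1+U\ge0$, both extremes of the product then use the upper end of $U$.

The idea is to store a formula in the radius of a node. The third row copies the radius into the centre. The fourth row adds the absolute value of the centre back to the radius. Together they perform rule 3 on a single copy of the argument.

**Theorem 8.** *From a formula $\Phi$ one can compute, in polynomial time, a rational $\delta>0$ and a binary Bayesian polytree with a query node. The polytree has at most two parents per node, and all its probabilities lie in $[1/4,3/4]$. Write $\varepsilon=1/3+\delta\tau$. For the contamination of this network, without evidence and for $0\le\varepsilon<1$:*

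- *(a) $D(\varepsilon)>0$ if $\tau\notin[0,1]$;*
- *(b) $D(\varepsilon)>0$ if $\tau\in[0,1]$ and $\Phi(\tau)\ge1/100$;*
- *(c) $D(\varepsilon)<0$ if $\tau\in[1/4,3/4]$ and $\Phi(\tau)\le-1/100$.*

### 4.4 The Lower Bound

**Theorem 9.** *For every $k\ge2$ there is a binary Bayesian polytree, described by $2^{O(k)}$ bits, whose contamination has at least $2^{k^2-1}$ reversals without evidence. It has at most two parents per node and probabilities in $[1/4,3/4]$. Consequently, for every fixed $d\ge2$, the maximum number of reversals and the maximum size of a smallest schedule are both $n^{\Theta(\log n)}$.*

**PROOF.** Take $m=2^k$ and $T=m^k=2^{k^2}$. By lemma 7, $\Phi=u_T+1/2$ has a formula of length $2^{O(k)}$. At $\tau=j/T$ it equals $1/2$ for even $j$ and $-1/2$ for odd $j$.

Apply theorem 8 and let $j$ run from $T/4$ to $3T/4$. This gives $T/2$ reversals. Other values of $n$ are reached by adding barren nodes. The last statement follows from (1), theorem 4 and corollary 5. ∎

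## 5 Computational Complexity

Consider the following problem, called REVERSAL. The input is a binary Bayesian polytree with positive rational probabilities and at most $d$ parents per node, together with a query and evidence. The question is whether its contamination has $D(\varepsilon)<0$ for some $\varepsilon\in(0,1)$. When the precise network prefers $x$, this asks whether some amount of ignorance makes $\bar x$ preferable.

The exponential time hypothesis [11] implies that 3-SAT with $N$ variables cannot be solved in time $2^{o(N)}$.

**Theorem 10.** *For fixed $d$, REVERSAL can be solved in time $n^{O(\log n)}L^{O(1)}$. Under the exponential time hypothesis it cannot be solved in time $L^{o(\log L)}$. The lower bound holds with $d=2$, no evidence, probabilities in $[1/4,3/4]$ and $P[x]>1/2$.*

**PROOF.** For the upper bound, compute the schedule of theorem 4. On each piece, determine the sign of the rational function $D$ by root isolation.

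For the lower bound, take a 3-SAT instance with variables $y_1,\dots,y_N$ and $O(N^3)$ clauses of three literals. Put $t_j=\Delta_{10^j}(\tau)$. Represent the literal $y_j$ by $u_{10^j}=-t_j^2$, and its negation by $v_{10^j}=-(1-t_j)^2$. For a clause $C$, let $\Phi_C$ be $0.78$ plus the sum of the functions representing its literals. Define
$$\Phi=\sum_C(\Phi_C+|\Phi_C|)-0.02 .$$

Each $10^j$ with $j\le N$ is a product of at most $\lceil\sqrt N\rceil$ factors, none larger than $10^{\lceil\sqrt N\rceil}$. By lemma 7, $\Phi$ has a formula of length $2^{O(\sqrt N)}$.

Suppose that the instance is unsatisfiable. For any $\tau\in[0,1]$, declare $y_j$ true when $t_j>1/2$. Some clause $C$ has three false literals, and each contributes at least $-1/4$. Hence $\Phi_C\ge0.03$ and $\Phi(\tau)\ge0.04$.

Suppose instead that a satisfying assignment exists. By (3), $t_{j+1}=\Delta_{10}(t_j)$. The map $\Delta_{10}$ sends each of $[0,0.1]$, $[0.9,1]$ and $[0.4,0.5]$ onto $[0,1]$. Working backwards from $t_N$, one finds $\tau\in[0.4,0.5]$ such that $t_j\ge0.9$ for the true variables and $t_j\le0.1$ for the false ones. Every clause then has a literal contributing at most $-0.81$, and no literal contributes a positive amount. Hence all $\Phi_C$ are negative and $\Phi(\tau)=-0.02$.

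By theorem 8, the network built from $\Phi$ has a negative margin for some $\varepsilon$ exactly when the instance is satisfiable. Part (a) at $\varepsilon=0$ gives $P[x]>1/2$. The network is built in time $2^{O(\sqrt N)}$, so an $L^{o(\log L)}$ algorithm would solve 3-SAT in time $2^{o(N)}$. ∎

The upper bound also shows that REVERSAL is not NP-hard, unless every problem in NP can be solved in quasi-polynomial time.

## 6 A Numerical Example

A few reversals already occur in a chain $A\to B\to X$. Let $A$ have mean $1/4$. Let the tables of $B$ and $X$ be $A/4-1/16$ and $B/4+1/288$. Table 1 gives
$$D(\varepsilon)=z\left(\frac{z^2}{64}-\frac z{64}+\frac1{288}\right)=\frac z{64}\left(z-\frac13\right)\left(z-\frac23\right).$$
The preferred state is $x$ for $\varepsilon<1/3$, then $\bar x$ up to $\varepsilon=2/3$, and then $x$ again. These reversals come from the degree of a single piece, so this mechanism can give only $O(n)$ of them.

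The mechanism of lemma 7 is illustrated with $m=4$. Let
$$f(w)=\max\{w,\ w/2-1/32,\ -5/16\},\qquad h(w)=\max\{3w/4,\ w/4-1/8\}.$$
Equation (4) becomes
$$u_{4T}=16\,[f(u_T)+f(v_T)]+5,\qquad v_{4T}=16\,[h(u_T)+h(v_T)]+5 .$$
Table 2 follows one sweep of $\Delta_T$, which is turned into four sweeps.

**Table 2.** One step of the construction.

| $\Delta_T$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $u_T$ | $0$ | $-1/16$ | $-1/4$ | $-9/16$ | $-1$ |
| $v_T$ | $-1$ | $-9/16$ | $-1/4$ | $-1/16$ | $0$ |
| $u_{4T}$ | $0$ | $-1$ | $0$ | $-1$ | $0$ |
| $v_{4T}$ | $-1$ | $0$ | $-1$ | $0$ | $-1$ |

## 7 Discussion

Two numbers describe a message of 2U at one level of ignorance. Describing it piece by piece at all levels takes $n^{\Theta(\log n)}$ pieces in the worst case. The following observations delimit this result.

- **Two parents are needed when there is no evidence.** With one parent per node, the endpoint of the parent that gives an endpoint of the child is determined by the sign of an affine function of $\varepsilon$. There are then $O(n)$ pieces. Trees with evidence are covered by theorem 4, but no matching lower bound is proved for them here.

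- **Two states are needed for the upper bound.** Consider the ternary chain used by Mauá et al. [13] to prove NP-hardness. At step $i$, a vacuous binary parent chooses whether the mass of state 1 or of state 2 is multiplied by a given factor, the remainder going to an absorbing third state. Take as factors the reciprocals of $k$ distinct primes, with product $Q$. The final masses of states 1 and 2 are then proportional to $(q,Q/q)$, where $q$ is any of the $2^k$ subproducts. Add a binary child with lower probabilities $1-\varepsilon$, $1$ and $0$ for the three states. Its lower probability is proportional to $\min_q\{(1-\varepsilon)q+Q/q\}$. Each $q>\sqrt Q$ is the unique minimizer at $1-\varepsilon=Q/q^2$, so there are at least $2^{k-1}$ pieces. This example uses affine endpoints and zero probabilities, and is not a contamination.

- **The lower bounds concern exact answers.** The reversals in theorem 9 occur in a very short range of $\varepsilon$ and with very small margins, although all numbers have polynomially many bits. Under contamination the posterior bounds are monotone in $\varepsilon$, so the level at which one of them crosses a constant can still be approximated by bisection with 2U.

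The constants in the exponents of theorems 4 and 9 have not been matched. It also remains to determine the number of reversals when the probabilities of the precise network come from a fixed finite set.

## 8 Appendix

**Proof of Lemma 3.** A fragment without a hole has constant envelopes. Otherwise, consider the path from the hole to the top of the fragment.

For a fixed input, the output value is a Möbius function of the value of each message that enters the path from the side. These messages depend on disjoint sets of tables, so each may be restricted to its two extreme values. The envelopes are therefore those of the compositions $g_p\circ\dots\circ g_1$, where $p=O(n)$ and each $g_i$ is chosen from a set of $O(1)$ Möbius maps of $[0,1]$ into itself.

Call a composition *even* or *odd* according to its number of strictly decreasing factors. Let $U^+,L^+$ be the upper and lower envelopes of the even compositions, and $U^-,L^-$ those of the odd ones. All four are continuous. The first two are nondecreasing and the last two are nonincreasing. Let $A(p)$ bound their numbers of arcs over all such sequences of at most $p$ sets, so that $A(1)=O(1)$.

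Divide the path into a first half, with index 1, and a second half, with index 2. Then
$$U^+=\max\{U_2^+\circ U_1^+,\ U_2^-\circ L_1^-\},\qquad U^-=\max\{U_2^+\circ U_1^-,\ U_2^-\circ L_1^+\}.$$
The identities for $L^+$ and $L^-$ follow by exchanging $U$ with $L$ and max with min. Terms that involve an empty class are omitted.

Write $A=A(\lceil p/2\rceil)$. In each composition the inner function is monotone. Hence each breakpoint of the outer function creates at most one new breakpoint, and the composition has at most $2A$ arcs. Two such functions have a common subdivision into at most $4A$ intervals. Distinct Möbius maps agree at no more than two points, so the maximum or minimum has at most $12A$ arcs.

Thus $A(p)\le12A(\lceil p/2\rceil)$, which gives $A(p)=O(p^4)$. Combining the even and odd envelopes costs one further constant factor. ∎

**Proof of Theorem 4.** The following standard result on cylindrical algebraic decomposition is used [1, chapter 11]. Given finitely many rational polynomials in two variables $(\varepsilon,y)$, the $\varepsilon$-axis can be cut at finitely many points, and the strip above each resulting open interval can be cut into bands by graphs of continuous functions, so that every polynomial has constant sign on every open band. The number of bands is polynomial in the number and the degrees of the polynomials. The decomposition and the signs can be computed in polynomial time.

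For a fragment $F$, a *summary* consists of a finite set of cut points in $(0,1)$ and a list of selections for each remaining open interval. For every $\varepsilon$ in that interval and every $y\in[0,1]$, both envelopes of $F$ must be attained by members of the list. Summaries whose lists have $O(n^4)$ members are constructed recursively. An empty fragment is the identity map.

*Splitting a fragment.* Let $F$ have $\nu$ nodes. If $F$ has no hole, choose the deepest node $w$ whose subtree has more than $\nu/2$ nodes. If $F$ has a hole, choose the deepest node $w$ on the path to the hole whose subtree within $F$ has more than $\nu/2$ nodes.

Removing $w$ leaves an upper fragment, with a hole at $w$, and a bounded number of lower fragments. In the first case all these parts have at most $\nu/2$ nodes. In the second case this holds for all the parts that have a hole. Sizes are thus halved at least once in every two rounds, and the recursion has depth $O(\log n)$.

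*Forming candidates.* Take the union of the cut points of the parts, and fix one of the resulting intervals. A *candidate* combines one listed selection from each part with a selection for $w$, if $w$ is a table. There are $n^{O(1)}$ candidates.

The candidates attain both envelopes of $F$. Indeed, fix $\varepsilon$ and $y$, and start from an optimal selection. The final value is monotone in the output value of each lower part. One at a time, the selections of these parts can therefore be replaced by listed extreme ones without loss. The selection of the upper part can then be replaced by a listed one that is optimal for the value it receives.

*Pruning.* Each candidate defines a Möbius map whose coefficients are polynomials in $\varepsilon$ of degree at most $n$. Their coefficients have $L^{O(1)}$ bits, because they come from a single selection. Apply the decomposition to the numerators of all differences of two candidates, together with $y$ and $1-y$. This adds $n^{O(1)}$ cut points. The order of the candidates is constant on each band within $0<y<1$.

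For each new interval, keep the first maximal and the first minimal candidate of every such band above it, according to a fixed order of the candidates. By continuity in $y$, the retained candidates attain both envelopes on all of $[0,1]$.

It remains to bound their number. Fix $\varepsilon$ in the new interval. If two candidates give the same map at this $\varepsilon$, then by constancy of sign they are tied on every band, and the later one is never retained. Hence distinct retained candidates give distinct Möbius maps. Each of them coincides with an envelope on an open interval of $y$. By lemma 3 there are $O(n^4)$ of them.

*Counting.* The number of intervals for $F$ is at most $n^{O(1)}$ times the sum of the numbers for its parts. After $O(\log n)$ rounds it is $n^{O(\log n)}$.

The whole message tree has no hole. On each of its intervals, the pruning retains one maximizing and one minimizing selection. By continuity in $\varepsilon$, these are also optimal at the endpoints that lie in $(0,1)$. This is the required schedule.

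Every cut point is a root of a rational polynomial of size $L^{O(1)}$, so two cut points can be compared in polynomial time. The work per interval is polynomial, which proves the time bound. ∎

**Proof of Theorem 8.** Let $\ell$ be the length of $\Phi$. The number $\delta\in(0,1/3]$ is fixed in step 4. In steps 2 to 4, $\varepsilon=1/3+\delta\tau$ with $\tau\in[0,1]$. Each construction uses new nodes and gives every node at most one child, so the graph is a polytree.

*Step 1: chains with a prescribed centre.* Let $p(z)=\sum_{i=0}^Jp_iz^i$ have rational coefficients. Choose $\rho\in(0,1]$, a power of $1/2$, such that $\rho4^i|p_i|\le1/4$ for all $i$. Put $\gamma_{J-i}=\rho4^ip_i$.

Form a chain $C_0,\dots,C_J$, where $C_0$ has mean $\gamma_0$ and $C_j$ has table $C_{j-1}/4+\gamma_j$. By table 1, its last node $C$ satisfies, for all $\varepsilon$,
$$c_C=\rho\,z\,p(z).\tag{6}$$
Its radius is a polynomial in $\varepsilon$ that depends only on $J$.

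*Step 2: the invariant.* Write $A\doteq B$ if $|A-B|\le E\delta^3$ for all $\tau\in[0,1]$, with $E$ independent of $\delta$. A node $U$ *carries* a formula $\Psi$ if
$$c_U=0,\qquad r_U\doteq H(\varepsilon)+\kappa\delta^2\Psi(\tau).\tag{7}$$
Here $\kappa\in(0,1]$ is rational and independent of $\delta$. The rational polynomial $H$ has degree at most two, and its coefficients are bounded independently of $\delta$.

Two simplifications preserve $\doteq$. A polynomial of bounded degree with bounded coefficients may be replaced by its quadratic Taylor polynomial at $1/3$. In a factor that multiplies $\delta^2\Psi$, one may put $\varepsilon=1/3$ and $z=2/3$.

*Step 3: every formula is carried by a node.* The three rules of definition 6 are treated in turn.

For a quadratic $q(\tau)=q_0+q_1\tau+q_2\tau^2$, take a source of mean $0$. Its radius is $\varepsilon$. Thus (7) holds exactly, with $\kappa=1$ and
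$$H=\varepsilon-q_0\delta^2-q_1\delta(\varepsilon-1/3)-q_2(\varepsilon-1/3)^2 .$$

For $a\Psi_1+b\Psi_2$, let $U_1,U_2$ carry $\Psi_1,\Psi_2$ with constants $\kappa_1,\kappa_2$. Use the table
$$t=\sigma\left(\frac a{\kappa_1}U_1+\frac b{\kappa_2}U_2\right),$$
where $\sigma\le1$ is the largest power of $1/2$ for which $|t|\le1/2$. The second row of table 1 gives (7) with $\kappa=2\sigma/3$.

For $\Psi+\mu|\Psi|$, let $U$ carry $\Psi$ as in (7). Construct a node $Y$ from $U$ by the third row of table 1. Construct a chain $C$ by step 1, with $J=3$ and
$$p(z)=-z\mu(1+H)/8,$$
where $H$ is rewritten as a polynomial in $z$. Its constant $\rho$ can be chosen independently of $\delta$. Let $W$ have the table $(\rho Y+C)/4$. Table 1 and (6) give
$$c_W=\frac{\mu\rho z^3}{32}(r_U-H),\qquad r_W=\frac{\rho z^2\varepsilon}{16}(r_U-H)+G(\varepsilon),$$
where $G$ is a polynomial of degree at most five with bounded coefficients.

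At $\varepsilon=1/3$, both $z^3/32$ and $z^2\varepsilon/16$ equal $1/108$. With $\kappa'=\rho\kappa/108$, it follows that
$$c_W\doteq\mu\kappa'\delta^2\Psi,\qquad r_W\doteq G+\kappa'\delta^2\Psi.\tag{8}$$
Now apply the fourth row of table 1 to $W$. The new node has centre $0$, and its radius is $\doteq$ a polynomial plus
$$\frac{\kappa'}9\,\delta^2(\Psi+\mu|\Psi|).$$
Hence it carries $\Psi+\mu|\Psi|$.

*Step 4: sizes and the choice of $\delta$.* Take the node that carries $\Phi$, and construct $W$ from it as above, with $\mu=1$. By (8), for some $\kappa^*>0$,
$$|c_W-\kappa^*\delta^2\Phi(\tau)|\le E\delta^3 .$$

There are $O(\ell)$ operations, and every subformula is bounded by $2^{O(\ell)}$ on $[0,1]$. At each operation, the coefficients of the new $H$ are bounded by a constant times one plus the sum of the previous bounds. They are therefore at most $2^{O(\ell)}$. The error constants obey the same kind of recurrence, with an added term $2^{O(\ell)}$, so $E=2^{O(\ell)}$.

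Each $\rho$ can thus be taken at least $2^{-O(\ell)}$. Each operation reduces the smallest of the constants $\kappa$ by a factor of at most $2^{O(\ell)}$. Hence $\kappa^*\ge2^{-O(\ell^2)}$, and a power $\delta=2^{-O(\ell^2)}$ can be chosen for which
$$|c_W-\kappa^*\delta^2\Phi(\tau)|\le\kappa^*\delta^2/1000\qquad(0\le\tau\le1).\tag{9}$$

All numbers have polynomially many bits. In particular, the coefficients of the polynomials $H$ are sums of products of the weights, of $\delta$ and of the constants of $\Phi$. They do not involve the offsets $\gamma_j$ of the chains, because these offsets do not affect the radii of the chains.

*Step 5: the remaining values of $\varepsilon$.* Choose $K=O(\ell^2)$ with $4^{-K}\le\kappa^*\delta^2/1000$. Since $\tau=(2/3-z)/\delta$, the function $(2\tau-1)^{2K}$ is a polynomial in $z$ of polynomial size. Step 1 gives a chain $C'$ with centre $\rho'z(2\tau-1)^{2K}$.

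Let the query node $X$ have the table $(\rho'W+C')/4$. By (5) and table 1, for all $\varepsilon\in[0,1)$,
$$D(\varepsilon)=\frac{\rho'z}{4}\Big(c_W+z(2\tau-1)^{2K}\Big).$$

Every centre has absolute value at most $z/2$, because every table satisfies $|t|\le1/2$. If $\tau\notin[0,1]$, the second term in the parentheses exceeds $z$, which proves (a). That term is never negative, so (9) proves (b). For $\tau\in[1/4,3/4]$ it is at most $4^{-K}\le\kappa^*\delta^2/1000$, so (9) proves (c). ∎

## References

[1] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[2] R. P. Brent, The parallel evaluation of general arithmetic expressions, *J. ACM* 21 (1974).

[3] P. J. Carstensen, *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming*, Ph.D. thesis, University of Michigan, 1983.

[4] V. M. H. Coupé, L. C. van der Gaag, Properties of sensitivity analysis of Bayesian belief networks, *Ann. Math. Artif. Intell.* 36 (2002).

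[5] F. G. Cozman, Robustness analysis of Bayesian networks with local convex sets of distributions, *Proc. UAI*, 1997.

[6] J. De Bock, C. P. de Campos, A. Antonucci, Global sensitivity analysis for MAP inference in graphical models, *Proc. NIPS*, 2014.

[7] A. L. Delcher, A. J. Grove, S. Kasif, J. Pearl, Logarithmic-time updates and queries in probabilistic networks, *J. Artif. Intell. Res.* 4 (1996).

[8] E. Fagiuoli, M. Zaffalon, 2U: an exact interval propagation algorithm for polytrees with binary variables, *Artif. Intell.* 106 (1998).

[9] D. Fernández-Baca, G. Slutzki, Parametric problems on graphs of bounded tree-width, *J. Algorithms* 16 (1994).

[10] D. Gusfield, *Sensitivity Analysis for Combinatorial Optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[11] R. Impagliazzo, R. Paturi, On the complexity of k-SAT, *J. Comput. Syst. Sci.* 62 (2001).

[12] J. Kwisthout, L. C. van der Gaag, The computational complexity of sensitivity analysis and parameter tuning, *Proc. UAI*, 2008.

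[13] D. D. Mauá, C. P. de Campos, A. Benavoli, A. Antonucci, On the complexity of strong and epistemic credal networks, *Proc. UAI*, 2013.

[14] K. Mulmuley, Lower bounds in a parallel model without bit operations, *SIAM J. Comput.* 28 (1999).

[15] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.

[16] M. Telgarsky, Benefits of depth in neural networks, *Proc. COLT*, 2016.

[17] M. C. M. Troffaes, Decision making under uncertainty using imprecise probabilities, *Int. J. Approx. Reason.* 45 (2007).
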